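\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{A short proof of the generalization error estimates for the parabolic inverse potential problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M.~Zhang and Z.~Zhang bounded the error of a neural network reconstruction of a parabolic potential from final time data in terms of the training errors, the quadrature error and the noise level. Their proof rests on the Prilepko--Kostin theorem for the inverse source problem, which comes from Fredholm theory. We give a self-contained proof in which that theorem is replaced by two applications of the triangle inequality to one Duhamel formula, first in $L^1$ and then in $L^2$. The argument works in every dimension and for every final time, and its stability constant is explicit. Like the original proof, it takes the reconstructed potential to be nonnegative. We also estimate the effect of a negative part.
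\end{abstract}

{\bf AMS subject classifications:} 35R30, 35K20, 65M32.\\

{\bf Keywords:} inverse potential problem, final time data, heat semigroup, deep neural networks, generalization error estimates.

\section{Introduction.}
\subsection{Mathematical model.}

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, $\Omega_T=\Omega\times(0,T]$ and $\partial\Omega_T=\partial\Omega\times(0,T]$. We study
\begin{equation}\label{pde}
\begin{cases}
(\partial_t-\Delta+q(x))u=F & \text{in }\Omega_T,\\
u=b & \text{on }\partial\Omega_T,\\
u(\cdot,0)=u_0 & \text{in }\Omega.
\end{cases}
\end{equation}
The functions $F,b,u_0$ are known and fixed, while $q$ is an unknown element of
\[
\mathcal A=\{\psi\in L^\infty(\Omega):0\le\psi\le M\}.
\]
The true potential produces the final state
\begin{equation}\label{data}
u(\cdot,T)=\varphi,
\end{equation}
and we observe a function $\varphi^\delta$ with $|\varphi^\delta-\varphi|\le\delta$, where $0<\delta\le1$.

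Zhang and Zhang \cite{ZZ} approximate $(u,q)$ by two neural networks, trained on a loss that contains derivatives of the residuals. Their main result \cite[Theorem 4.1]{ZZ} controls the errors in $q$ and $u$ linearly by the training errors, up to a quadrature term and $O(\delta^{1/3})$. Our purpose is to prove it directly from the Gaussian bound for the heat semigroup.

\subsection{Literature.}

The proof in \cite{ZZ} splits the error in $u$ into the solutions of two auxiliary parabolic problems. One is estimated by forward regularity theory. The other carries the difficulty, and is handled by quoting the $L^2$ stability theorem of Prilepko and Kostin \cite{PK1}. That theorem combines the Fredholm property of the inverse source problem with a uniqueness proof based on parabolic and elliptic maximum principles. A second route \cite{PK2} bounds a spectral radius, using compact positive semigroups on ordered Banach spaces. Isakov \cite{Isakov} proved uniqueness and stability in H\"older spaces under monotonicity conditions of the same kind. Zhang, Zhang and Zhou \cite{ZZZ} obtain uniqueness by a monotone iteration, and stability in Hilbert norms when $T$ is large. The passage from a stability estimate to a generalization bound through quadrature follows Mishra and Molinaro \cite{MM}; see \cite{ZLL} for the parabolic source problem.

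The work closest to our argument is that of Tikhonov \cite{Tikhonov}, who solved the linear source problem in $L^1$ with an explicit stability constant. The idea of working in $L^1$ is his, and our inequality \eqref{L1} is a version of his estimate. Differentiating the equation in time is classical in this subject. So is cutting the Duhamel integral near $t=T$, which ordinarily serves to prove compactness. Our observation is that this cut turns the $L^1$ bound directly into the $L^2$ bound. As a result, we need no compactness, Fredholm alternative, spectral theory or prior uniqueness theorem. The residuals enter the same formula, so the two auxiliary parabolic problems also disappear.

\subsection{Outline.}

Section \ref{sec:pre} collects elementary facts on the heat equation and on mollification. Section \ref{sec:uni} contains the key estimate, Lemma \ref{key}, and deduces uniqueness. The generalization error estimates are stated and proved in Section \ref{sec:main}.

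\section{Preliminaries.}\label{sec:pre}

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $w(t)$ for $w(\cdot,t)$. We abbreviate
\[
X=H^1(0,T;L^2(\Omega)),\qquad W^{2,1}_2(\Omega_T)=X\cap L^2(0,T;H^2(\Omega)),
\]
and recall that $\max_t\|g(t)\|_2\le C\|g\|_X$.

\subsection{The heat semigroup.}\label{sec:heat}

Let $0\le\overline q\in L^\infty(\Omega)$ and $\cL=-\Delta+\overline q$, and let $S(t)=e^{-t\cL}$ be the semigroup with zero Dirichlet data. By the comparison principle, $|S(t)g|\le\Gamma_t*|g|$ in $\Omega$, where $\Gamma_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$ and $g$ is extended by zero. Since $\Gamma_t$ has $L^1$ norm $1$ and $L^2$ norm $(8\pi t)^{-d/4}$, Young's inequality gives
\begin{equation}\label{young}
\|S(t)g\|_1\le\|g\|_1,\qquad \|S(t)g\|_2\le\|g\|_2,\qquad \|S(t)g\|_2\le t^{-d/4}\|g\|_1.
\end{equation}
A Gaussian centered in $\Omega$ has part of its mass outside $\Omega$, so we also have
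\begin{equation}\label{leak}
\|S(T)g\|_1\le(1-\kappa)\|g\|_1,\qquad \kappa:=\int_{|x|>\operatorname{diam}\Omega}\Gamma_T(x)\,dx>0.
\end{equation}

Let $W$ be the set of $w\in W^{2,1}_2(\Omega_T)$ that vanish on $\partial\Omega_T$ and have $w(0)\in H^2(\Omega)\cap H^1_0(\Omega)$. If $w\in W$ and $w_t+\cL w=g\in X$, then $w\in C^1([0,T];L^2(\Omega))$ and the equation holds at every $t\in[0,T]$; see \cite[Section VI.7]{EN}. Duhamel's formula and its time derivative are
\begin{align}
w(t)&=S(t)w(0)+\int_0^tS(t-s)g(s)\,ds,\label{duh0}\\
w_t(t)&=S(t)w_t(0)+\int_0^tS(t-s)g_t(s)\,ds.\label{duh1}
\end{align}

Nonzero boundary values will be removed by harmonic extension, which is bounded from $L^2(\partial\Omega)$ to $L^2(\Omega)$. Indeed, let $-\Delta\psi=1$ in $\Omega$ with $\psi=0$ on $\partial\Omega$, so that $\psi\ge0$. For harmonic $z$, Green's formula gives
\begin{equation}\label{harm}
\int_\Omega z^2=-2\int_\Omega\psi|\nabla z|^2-\int_{\partial\Omega}z^2\,\partial_n\psi\le C\int_{\partial\Omega}z^2.
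\end{equation}

\subsection{Mollification.}

Take $\rho\in C^2(\mathbb R)$ supported in $[0,1]$ such that $\rho_\epsilon(x)=\epsilon^{-d}\rho(|x|/\epsilon)$ has integral one, and put $G_\epsilon g=\rho_\epsilon*g$. This convolution uses values within distance $\epsilon$ of $\Omega$. The hypotheses on $\varphi$ and $\varphi^\delta$ are therefore understood on that neighborhood, as they must be in \cite{ZZ}. The following standard computation is \cite[Lemma 2.1]{ZZ}.

\begin{lemma}\label{moll}
If $\varphi$ and $\Delta\varphi$ are Lipschitz continuous and $\epsilon$ is comparable to $\delta^{1/3}$, then
\[
\|G_\epsilon\varphi^\delta-\varphi\|_\infty+\|\Delta(G_\epsilon\varphi^\delta-\varphi)\|_\infty=O(\delta^{1/3}).
\]
\end{lemma}

\begin{proof}
With $e=\varphi^\delta-\varphi$, the two functions are
\[
(\rho_\epsilon*\varphi-\varphi)+\rho_\epsilon*e
\qquad\text{and}\qquad
(\rho_\epsilon*\Delta\varphi-\Delta\varphi)+(\Delta\rho_\epsilon)*e.
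\]
In each, the first term is $O(\epsilon)$ by Lipschitz continuity. The second terms are $O(\delta)$ and $O(\delta\epsilon^{-2})$ by scaling.
\end{proof}

\section{Uniqueness.}\label{sec:uni}
\subsection{Stability of the inverse source problem.}

The next lemma is the only step specific to the inverse problem.

\begin{lemma}\label{key}
Let $p\in L^\infty(\Omega)$ and $h,f\in X$, with $h(0)\ge\nu>0$ and $h_t\ge0$. Suppose that $w\in W$ solves $w_t+\cL w=ph+f$, and set
\[
D=\|(\cL w-f)(0)\|_2+\|(\cL w-f)(T)\|_2+\int_0^T\|f_t(s)\|_2\,ds.
\]
Then
\begin{equation}\label{L1}
\nu\|p\|_1\le\|ph(0)\|_1\le\kappa^{-1}|\Omega|^{1/2}D.
\end{equation}
If also $h_t\le B$ for a constant $B>0$, then, with $\tau=\min\{T,\nu/(2B)\}$,
\begin{equation}\label{L2}
\|p\|_2\le C_0D,\qquad C_0=\frac2\nu\left(1+\frac{(1+BT/\nu)\,|\Omega|^{1/2}}{\kappa\,\tau^{d/4}}\right).
\end{equation}
\end{lemma}

\begin{proof}
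Take $t=T$ in \eqref{duh1} and substitute $w_t=ph-(\cL w-f)$ at times $0$ and $T$. This gives
\begin{equation}\label{id}
ph(T)=S(T)\big(ph(0)\big)+\int_0^TS(T-s)\big(ph_t(s)\big)\,ds+r,
\end{equation}
where
\[
r=(\cL w-f)(T)-S(T)(\cL w-f)(0)+\int_0^TS(T-s)f_t(s)\,ds,\qquad \|r\|_2\le D.
\]

First take $L^1$ norms in \eqref{id}. By \eqref{young}, \eqref{leak} and $h_t\ge0$,
\[
\int_\Omega|p|h(T)\le(1-\kappa)\int_\Omega|p|h(0)+\int_\Omega|p|\big(h(T)-h(0)\big)+\|r\|_1.
\]
The terms containing $h(T)$ cancel. What remains is $\kappa\|ph(0)\|_1\le\|r\|_1\le|\Omega|^{1/2}D$, which proves \eqref{L1}.

Now take $L^2$ norms in \eqref{id}. Use the second bound in \eqref{young} on the part of the integral where $s>T-\tau$, and the third bound on the other semigroup terms. Since $h(T)\ge\nu$,
\[
\nu\|p\|_2\le\tau^{-d/4}\big(\|ph(0)\|_1+BT\|p\|_1\big)+\tau B\|p\|_2+D.
\]
As $\tau B\le\nu/2$, inserting \eqref{L1} proves \eqref{L2}.
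\end{proof}

\subsection{Uniqueness theorem.}

We work under \cite[Assumption 1]{ZZ}, reading the regularity of $b$ in both of its variables.

\begin{assumption}\label{ass}
For some $\nu>0$:
\begin{itemize}
\item $u_0\in H^2(\Omega)$, $u_0\ge\nu$, and $u_0=b(0)$ on $\partial\Omega$;
\item $b\in H^2(\partial\Omega_T)$, $b\ge\nu$ and $b_t\ge0$;
\item $F\in X$, $F\ge0$ and $F_t\ge0$;
\item $\Delta u_0-Mu_0+F(0)\ge0$.
\end{itemize}
\end{assumption}

For $q\in\mathcal A$, the derivative $u_t$ is the weak solution of \eqref{pde} with source $F_t$, boundary value $b_t$ and initial value $\Delta u_0-qu_0+F(0)$. To see this, apply \eqref{duh1} to $u$ minus the harmonic extension of $b$. All three data are nonnegative, so the weak maximum principle gives
\begin{equation}\label{mono}
0\le u_t\le B:=1+\|\Delta u_0+F(0)\|_\infty+\|b_t\|_{L^\infty(\partial\Omega_T)}+T\|F_t\|_{L^\infty(\Omega_T)}.
\end{equation}
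Uniqueness uses only the lower bound, and $B$ may be infinite for the moment.

\begin{theorem}\label{uni}
If Assumption \ref{ass} holds, then two solutions of \eqref{pde}--\eqref{data} in $W^{2,1}_2(\Omega_T)\times\mathcal A$ coincide.
\end{theorem}

\begin{proof}
For solutions $(u_1,q_1)$ and $(u_2,q_2)$, the difference $w=u_1-u_2\in W$ satisfies
\[
w_t+(-\Delta+q_1)w=(q_2-q_1)u_2,\qquad w(0)=w(T)=0.
\]
Thus \eqref{L1} applies with $h=u_2$, $f=0$ and $D=0$. Hence $q_1=q_2$, and $w=0$ by \eqref{duh0}.
\end{proof}

\section{Generalization error estimates.}\label{sec:main}
\subsection{Loss function and training errors.}\label{sec:loss}

Let $u_\theta(x,t)$ and $q_\eta(x)$ be the two networks. Their architecture plays no role. We use only the regularity needed to evaluate the loss: $q_\eta\in L^\infty(\Omega)$, and $u_\theta\in C^2(\overline{\Omega_T})$ with $\partial_t\Delta u_\theta$ bounded. With $\varphi$ and $\epsilon$ as in Lemma \ref{moll}, the residuals are
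\begin{align*}
\R_{int}&=(\partial_t-\Delta+q_\eta)u_\theta-F, & \R_{sb}&=u_\theta|_{\partial\Omega_T}-b,\\
\R_{tb}&=u_\theta(0)-u_0, & \R_d&=u_\theta(T)-G_\epsilon\varphi^\delta.
\end{align*}
Each training error is a discrete norm $\E(R)=(\sum_n\omega_n|R(y_n)|^2)^{1/2}$, formed with quadrature nodes $y_n$ and weights $\omega_n$ on the domain of a function $R$. There are ten of them:
\[
\begin{array}{llll}
\text{training errors}&\text{functions }R&\text{domain}&\text{nodes}\\ \hline
\E_{T,d,0},\ \E_{T,d,1}& q_\eta\R_d,\ \Delta\R_d&\Omega&N_d\\
\E_{T,int,0},\ \E_{T,int,1}&\R_{int},\ \partial_t\R_{int}&\Omega_T&N_{int}\\
\E_{T,tb,0},\ \E_{T,tb,1},\ \E_{T,tb,2}\quad&\R_{tb},\ q_\eta\R_{tb},\ \Delta\R_{tb}\quad&\Omega&N_{tb}\\
\E_{T,sb,0},\ \E_{T,sb,1},\ \E_{T,sb,2}&\R_{sb},\ \partial_t\R_{sb},\ \partial_t^2\R_{sb}&\partial\Omega_T&N_{sb}
\end{array}
\]
The row sums are denoted by $\E_{T,d}$, $\E_{T,int}$, $\E_{T,tb}$ and $\E_{T,sb}$. The empirical loss $J^N_\lambda(\theta,\eta)$ is the sum of the ten squares, with a weight $\lambda>0$ on the two interior terms.

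As in \cite{MM,ZZ}, the functions $R$ are bounded, and a rule with $N_R$ nodes is taken to satisfy
\[
\big|\|R\|_{L^2}^2-\E(R)^2\big|\le C_RN_R^{-\alpha_R},
\]
with $\alpha_R>0$ and a constant $C_R$ depending on the integrand. Setting $C_q=\max C_R$, $N=\min N_R$ and $\alpha=\min\alpha_R$, we get
\begin{equation}\label{quad}
\|R\|_{L^2}\le\E(R)+C_q^{1/2}N^{-\alpha/2}.
\end{equation}
Boundedness of the functions $R$ implies that of $F$, $F_t$, $b_t$, $u_0$ and $\Delta u_0$. In particular, the constant $B$ in \eqref{mono} is finite.

For trained parameters $(\theta^*,\eta^*)$, write $u^*=u_{\theta^*}$ and $q^*=q_{\eta^*}$. From now on all residuals and training errors refer to this pair. The generalization errors are
\[
\E_{G,q}=\|q-q^*\|_2,\qquad \E_{G,u}=\|u-u^*\|_{C([0,T];L^2(\Omega))}.
\]

\subsection{Proofs of the estimates.}

The following is \cite[Theorem 4.1]{ZZ}. The condition $q^*\ge0$ is not repeated in the statement there, but it is a hypothesis of the stability result \cite[Section 3.1]{ZZ}, which that proof applies with $\overline q=q^*$. We return to it in Remark \ref{sign}.

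\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. Then $(u,q)$ is the unique solution of \eqref{pde}--\eqref{data} in $W^{2,1}_2(\Omega_T)\times\mathcal A$. In the setting of Section \ref{sec:loss}, let $(\theta^*,\eta^*)$ be a global minimizer of $J^N_\lambda$, or any other choice of parameters, with $q^*\ge0$. Then
\begin{align*}
\E_{G,q}&\le C\Big(\E_{T,d}+\E_{T,int}+\E_{T,sb,1}+\E_{T,sb,2}+\E_{T,tb,1}+\E_{T,tb,2}+C_q^{1/2}N^{-\alpha/2}+O(\delta^{1/3})\Big),\\
\E_{G,u}&\le C\Big(\E_{T,d}+\E_{T,int}+\E_{T,sb}+\E_{T,tb}+C_q^{1/2}N^{-\alpha/2}+O(\delta^{1/3})\Big).
\end{align*}
For fixed data $F,b,u_0$, the constant $C$ depends only on $\|q^*\|_\infty$, $\Omega$ and $T$.
\end{theorem}

\begin{proof}
The pair $(u,q)$ is a solution by the definition of $\varphi$, and it is unique by Theorem \ref{uni}.

Let $\cL=-\Delta+q^*$, and let $z(t)$ be the harmonic extension of $\R_{sb}(t)$. By \eqref{harm},
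\begin{equation}\label{z}
\|\partial_t^jz\|_{L^2(\Omega_T)}\le C\|\partial_t^j\R_{sb}\|_{L^2(\partial\Omega_T)},\qquad j=0,1,2.
\end{equation}
Put
\[
p=q-q^*,\qquad w=u^*-u-z,\qquad f=\R_{int}-z_t-q^*z.
\]
Then $f\in X$, and $w\in W$ because the harmonic extension of the trace of an $H^2$ function lies in $H^2$. Since $\cL z=q^*z$,
\[
w_t+\cL w=pu+f,\qquad \cL w-f=\cL(u^*-u)-\R_{int}+z_t.
\]
The function $u^*-u$ equals $\R_{tb}$ at $t=0$ and $\R_d+(G_\epsilon\varphi^\delta-\varphi)$ at $t=T$. By \eqref{mono}, Lemma \ref{key} applies with $h=u$. Bounding $D$ by \eqref{z} and Lemma \ref{moll}, we find
\begin{equation}\label{qest}
\E_{G,q}\le C_0D\le C\Big(\|\cL\R_{tb}\|_2+\|\cL\R_d\|_2+\|\R_{int}\|_X+\|\partial_t\R_{sb}\|_{H^1(0,T;L^2(\partial\Omega))}+O(\delta^{1/3})\Big).
\end{equation}
Next, \eqref{duh0} gives $\|w(t)\|_2\le\|w(0)\|_2+\int_0^T\|pu+f\|_2\,ds$, and $0<u\le\|u_0\|_\infty+BT$ by \eqref{mono}. As $u^*-u=w+z$, it follows that
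\begin{equation}\label{uest}
\E_{G,u}\le C\Big(\E_{G,q}+\|\R_{tb}\|_2+\|\R_{int}\|_{L^2(\Omega_T)}+\|\R_{sb}\|_{H^1(0,T;L^2(\partial\Omega))}\Big).
\end{equation}
Finally, use $\|\cL R\|_2\le\|q^*R\|_2+\|\Delta R\|_2$ for $R=\R_{tb},\R_d$, and apply \eqref{quad} to each residual norm in \eqref{qest} and \eqref{uest}.
\end{proof}

\begin{remark}
The data enter $C$ only through $\nu$, $B$ and $\|u_0\|_\infty$. The constants in the proof in \cite{ZZ} likewise involve $\nu$ and bounds for $u$. In \cite{ZZ} the pair $q^*\R_d,\Delta\R_d$ is assigned a single quadrature constant, that of $\cL\R_d$, and similarly for $\R_{tb}$. This form also follows from \eqref{qest}: with common weights for each pair, apply \eqref{quad} to $\cL R$ first and then use $\E(\cL R)\le\E(q^*R)+\E(\Delta R)$.
\end{remark}

\begin{remark}\label{sign}
Neither Lemma \ref{key} nor the stability result quoted in \cite{ZZ} holds for arbitrary $\overline q\in L^\infty(\Omega)$. If $(\lambda_1,\phi_1)$ is the first Dirichlet eigenpair of $-\Delta$, then $\overline q=-\lambda_1$, $h=1$, $f=0$, $p=\phi_1$ and $w=t\phi_1$ give $D=0$. Nevertheless, our proof extends to $q^*$ of any sign in the following form, where $q^*_\pm=\max\{\pm q^*,0\}$.

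\emph{For every $q^*\in L^\infty(\Omega)$, both estimates of Theorem \ref{main} hold with $\|q^*_-\|_2$ added inside the parentheses and with $C$ depending also on $M$. There is $c>0$, independent of the networks, such that no term need be added when $q^*\ge-c$.}

To prove this, keep $p,w,f,D$ as above. Apply Lemma \ref{key} with $\overline q=q^*_+$ and with $f+q^*_-w$ in place of $f$. The endpoint terms are unchanged, so
\[
\|p\|_2\le C_0D+C_0\int_0^T\|q^*_-w_t\|_2\,dt.
\]
Let $m=\|q^*_-\|_\infty$ and $K=e^{mT}(\|u_0\|_\infty+BT)$. The semigroup of $-\Delta+q^*$ is dominated by convolution with $e^{mt}\Gamma_t$. Use \eqref{duh1} for this semigroup, with $w_t(0)=pu_0-(\cL w-f)(0)$, and let $v$ collect the terms containing $pu_0$ and $pu_t$. Then
\[
\|w_t(t)-v(t)\|_2\le e^{mT}D,\qquad \|v(t)\|_r\le K\|p\|_r\quad(r=2,\infty).
\]
Therefore
\[
\|p\|_2\le CD+C_0TK\min\big\{(M+\|q^*\|_\infty)\|q^*_-\|_2,\ m\|p\|_2\big\}.
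\]
The first entry of the minimum gives the added term. The second is absorbed on the left when $m$ is so small that $C_0TKm\le1/2$. The bound on $D$ in \eqref{qest} is unchanged, and \eqref{uest} gains only a factor $e^{mT}$. We do not know whether the added term can be dropped for all $q^*$.
\end{remark}

\section{Concluding remarks.}

The stability behind Theorem \ref{main} has two sources, both visible in \eqref{id}. Heat flow in a bounded domain loses a fixed fraction of its mass by time $T$, and together with $u_t\ge0$ this controls $q-q^*$ in $L^1$. Heat flow also maps $L^1$ into $L^2$, which improves the norm at the cost of a short time interval whose contribution is absorbed. Both properties come from comparison with the Gaussian. This is why the constant $C_0$ in \eqref{L2} is explicit and is the same for all nonnegative potentials.

\end{document}
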